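\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,array}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Net}{\mathcal N}
\newcommand{\Rad}{\mathcal R}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}
\title{Stability of Empirical Risk Minimization over Glivenko--Cantelli Classes with Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical risk minimization (ERM) returns a model with small excess risk whenever the loss class obeys a uniform law of large numbers. However, small risk does not determine the model. Very different predictors can fit the sample almost equally well, and a few observations can then decide between them. Caponnetto and Rakhlin showed in 2006 that such near-ties disappear over Donsker classes. Their argument needs a Gaussian limit, and the question remained open for general Glivenko--Cantelli classes.

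In this paper, we answer it affirmatively. For every bounded Glivenko--Cantelli class, the set of models whose empirical risk on $n$ observations is within $o(n^{-1/2})$ of the minimum has vanishing $L_2$ diameter, however slowly the uniform law converges. Hence ERM withstands $o(\sqrt n)$ adversarial changes to its sample, and also $o(n)$ random replacements. Conversely, distribution-free stability over all subclasses forces the uniform Glivenko--Cantelli property. We also bound the diameter by the generalization gap at every sample size. For classifiers of VC dimension $V$, the largest disagreement among models within $k\geq1$ training errors of the best has worst-case expectation $\Theta(\min\{1,k\sqrt{V/n}\})$. Analytical examples supply the matching lower bounds.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Training sets change as records are added, corrected, or withdrawn. One would like a small change in the data to leave most predictions intact. This property, known as hypothesis stability, underlies classical guarantees for cross-validation and generalization~\cite{devroye1979,kearns1999,bousquet2002}. It is closely tied to predictive multiplicity, in which models with nearly equal training error make conflicting predictions~\cite{marx2020}.

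Strong convexity makes an algorithm stable, but plain empirical risk minimization (ERM) has no such protection. The population risk may have many minimizers, and ties may be broken arbitrarily. Whether ERM is nevertheless stable is a question arising from the work of Kutin and Niyogi~\cite{kutin2002} and Mukherjee et al.~\cite{mukherjee2006}. Caponnetto and Rakhlin~\cite{caponnetto2006} gave a partial answer.

We consider $n$ i.i.d.\ observations and an arbitrary class of bounded losses. We study the diameter of the set of all models whose total training loss is within $k$ of the minimum. This set contains every possible ERM output on every sample obtained by changing at most $k/2$ observations.

\noindent\textbf{Key research question.}
\emph{Is ERM stable over every class that obeys the uniform law of large numbers, and how many observations can be changed before its output moves?}

\subsection{Related work}
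Mukherjee et al.~\cite{mukherjee2006} characterize consistency of ERM through the change of the loss at a removed training point. Shalev-Shwartz et al.~\cite{shalev2010} characterize learnability by the existence of some stable approximate minimizer. We control the whole loss function, for all minimizers at once.

Caponnetto and Rakhlin~\cite{caponnetto2006} prove that the diameter vanishes for $k=o(\sqrt n)$ over Donsker classes, that is, classes satisfying a uniform central limit theorem. For VC-subgraph classes with an additional strong approximation property, they obtain a polynomial rate whose exponent deteriorates with the VC dimension. We remove the Donsker assumption, keep the range of $k$, and determine the rate for binary VC classes up to constants.

Kur et al.~\cite{kur2023} obtain stability beyond the Donsker regime for well-specified least squares over convex classes. Our results need no convexity, no regression model, and no particular loss.

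Block et al.~\cite{block2022,block2024} and Ota~\cite{ota2026} study near-optimizers of Gaussian processes. The empirical processes considered here need not have a Gaussian limit, so we work with the sample directly.

Our proofs borrow three devices. The first is the exchangeability argument of the stability literature~\cite{mukherjee2006,shalev2010}. The second is the use of a quadratic term together with linear shifts, as in Jensen's lemma on semiconvex functions~\cite[Lemma~A.3]{crandall1992}. The third is the exponentially shifted partition of Miller et al.~\cite{miller2013}.

\subsection{Contributions}
We establish the following results:
\begin{itemize}
\item We bound the expected squared diameter by a constant times $k$ times the generalization gap, plus $k/n$. This gives the exact order $\min\{1,k\sqrt{V/n}\}$ for VC dimension $V$.
\item We prove stability for $k=o(\sqrt n)$ over every Glivenko--Cantelli class, and a converse in the distribution-free setting.
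\item At the critical scale $k=\tau\sqrt n$, we find the exact exponent of $\tau$ under polynomial metric entropy.
\end{itemize}

\par\smallskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:setup} defines stability and lists the assumptions. Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} gives the examples that show their sharpness. All proofs are in the appendices.

\par\smallskip
\noindent\textbf{Notation.}
For $X\sim P$, we write $Pf=\E f(X)$, $\|f\|^2=Pf^2$, and $\sigma^2(f)=\operatorname{Var}f(X)$. The empirical measure is $P_n$. A $\delta$-net of a class is a subset that comes within distance $\delta$ of every member in the norm $\|\cdot\|$. With independent uniform signs $\xi_i$, the Rademacher average of $\F$ is
\[
\Rad_n(\F)=\E\sup_{f\in\F}\Bigl|\frac1n\sum_{i=1}^n\xi_if(X_i)\Bigr|.
\]
The letters $c,C$ denote positive constants that depend only on their subscripts, if any.

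\section{Problem Formulation and Assumptions}
\label{sec:setup}

Let $S=(X_1,\ldots,X_n)$ be i.i.d.\ with law $P$ on $\mathcal X$. We identify a model with its loss function $f$, which ranges over a nonempty class $\F$. Put $L_n(f)=\sum_{i=1}^nf(X_i)$. The set of \emph{$k$-minimizers} and its diameter are
\begin{align*}
\M_n(k)&=\Bigl\{f\in\F:L_n(f)\leq\inf_{g\in\F}L_n(g)+k\Bigr\},\\
D_n(k)&=\sup_{f,g\in\M_n(k)}\|f-g\|.
\end{align*}
For binary classification with zero--one loss, $\|f-g\|^2$ is the probability that the two classifiers disagree on a new point.

\begin{definition}[Stability]
ERM is \emph{stable at tolerance $k_n$} if $\E D_n(k_n)\to0$ as $n\to\infty$.
\end{definition}

Suppose $S'$ arises from $S$ by $j$ insertions, deletions, or replacements, possibly chosen after seeing $S$. Every total loss changes by at most $j$. Therefore
\begin{equation}
\text{every $k$-minimizer for $S'$ lies in }\M_n(k+2j).
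\label{eq:perturb}
\end{equation}
A diameter bound thus covers data changes, optimization error, and tie-breaking together.

We use two assumptions.

\begin{assumption}[Bounded losses]
\label{ass:1}
The class $\F$ is a countable family of measurable functions from $\mathcal X$ to $[0,1]$.
\end{assumption}

\begin{assumption}[Glivenko--Cantelli property]
\label{ass:2}
$\Rad_n(\F)\to0$ as $n\to\infty$.
\end{assumption}

Countability only ensures measurability. If a larger class consists of pointwise limits of sequences from $\F$, its diameter at tolerance $k>0$ is at most the diameter of $\F$ at tolerance $2k$.

Assumption~\ref{ass:2} is equivalent to $\sup_f|P_nf-Pf|\to0$ in probability. The class is \emph{uniformly Glivenko--Cantelli} if $\sup_P\Rad_n(\F)\to0$. A Donsker class satisfies $\Rad_n(\F)=\mathcal O(n^{-1/2})$, whereas Assumption~\ref{ass:2} imposes no rate.

The generalization gap of the $k$-minimizers is
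\[
\Gamma_n(k)=\E\sup_{f\in\M_n(k)}(Pf-P_nf).
\]
By symmetrization, $\Gamma_n(k)\leq2\Rad_n(\F)$.

\section{Results}
\label{sec:results}
We begin with a bound valid at every sample size, then enlarge the tolerance to $o(\sqrt n)$, and finish with the converse.

\subsection{Stability from generalization}

\begin{theorem}[Diameter and generalization gap]
\label{thm:gap}
Under Assumption~\ref{ass:1}, for all $n\geq1$ and $k\geq1$,
\begin{equation}
\E D_n(k)^2\leq802\,k\,\Rad_n(\F)+\frac kn.
\label{eq:global}
\end{equation}
More precisely, for every $\epsilon\in(0,1)$,
\begin{equation}
\begin{split}
\E D_n(k)^2\leq{}&400\,k\,\Gamma_{n+1}\bigl(5k\log(1/\epsilon)\bigr)\\
&+\Gamma_n(k)+k/n+8\epsilon.
\end{split}
\label{eq:local}
\end{equation}
\end{theorem}

\begin{corollary}[VC classes]
\label{cor:vc}
Under Assumption~\ref{ass:1}, let $\F$ be $\{0,1\}$-valued with VC dimension at most $V$, where $1\leq V<n$. Let $\hat f_n$ and $\hat f_{n+1}$ be exact minimizers on the first $n$ and $n+1$ observations. Then:
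\begin{enumerate}
\item $\E D_n(k)^2\leq C\min\{1,k\sqrt{V/n}\}$ for every $k\geq1$.
\item $\E\,P|\hat f_n-\hat f_{n+1}|\leq C\sqrt{V/n}$.
\end{enumerate}
For each $V$, there are such a class and a distribution for which both inequalities reverse, with $c$ in place of $C$, for all $n>V$, all $k\geq1$, and every tie-breaking rule.
\end{corollary}

\subsection{The square-root threshold}
Bound~\eqref{eq:global} requires $k\Rad_n(\F)\to0$, which allows very few changes when the uniform law is slow. The next theorem replaces $\F$ in this product by a finite net.

\begin{theorem}[Single-scale bound]
\label{thm:net}
Under Assumption~\ref{ass:1}, let $\delta\in(0,1]$ and $\beta\in(0,1/3]$. Let $\Net$ be a finite $\delta$-net of $\F$, and put $H=\log(|\Net|/\beta)$. If a positive integer $t\geq k/\delta^2$ satisfies
\begin{equation}
\Rad_t(\F)+\sqrt{H/t}\leq\frac{\beta\delta^2}{24H},
\label{eq:condition}
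\end{equation}
then
\begin{equation}
\begin{split}
\Prob\bigl(D_n(k)>6\delta\bigr)\leq{}&4t\,\Rad_n(\Net)+\frac{t^2}{n}+5\beta\\
&+\frac{2\Rad_n(\F)+k/n}{\delta}.
\end{split}
\label{eq:net}
\end{equation}
\end{theorem}

\begin{corollary}[Glivenko--Cantelli classes]
\label{cor:gc}
Under Assumptions~\ref{ass:1}--\ref{ass:2}, ERM is stable at every tolerance $k_n=o(\sqrt n)$. Moreover, let $\hat f$ and $\hat f'$ be $k_n$-minimizers for $S$ and $S'$. Then $\|\hat f-\hat f'\|\to0$ in probability in each of the following cases:
\begin{enumerate}
\item $S'$ arises from $S$ by $o(\sqrt n)$ arbitrary changes.
\item $S'$ arises by redrawing the observations in $o(n)$ fixed positions independently from $P$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Critical scale]
\label{cor:entropy}
Under Assumptions~\ref{ass:1}--\ref{ass:2}, suppose $\F$ has a $\delta$-net of size at most $\exp(A\delta^{-p})$ for every $\delta\in(0,1]$, where $p>0$ and $p\neq2$. Put $\alpha=\min\{1/2,\,2/(p+2)\}$. Then, for all $\tau\in(0,1]$,
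\[
\limsup_{n\to\infty}\E D_n(\tau\sqrt n)\leq C_{A,p}\,\tau^\alpha.
\]
For each such $p$, some class and distribution satisfy these hypotheses with a finite $A$ and have $\liminf_n\E D_n(\tau\sqrt n)\geq c_p\tau^\alpha$ for all $\tau\in(0,1]$.
\end{corollary}

\begin{theorem}[Characterization]
\label{thm:char}
Under Assumption~\ref{ass:1}, the following are equivalent:
\begin{enumerate}
\item $\F$ is uniformly Glivenko--Cantelli.
\item ERM is stable at every tolerance $k_n=o(\sqrt n)$, uniformly over all distributions and all nonempty subclasses of $\F$.
\item ERM is stable at tolerance $1$, with the same uniformity.
\end{enumerate}
\end{theorem}

\subsection{Implications for empirical risk minimization}
Table~\ref{tab:rates} collects the worst-case orders.

\begin{table}[!htbp]
\centering
\caption{Worst-case diameter of the $k$-minimizers. The last two rows take $k=\tau\sqrt n$ and $n\to\infty$.}
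\label{tab:rates}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\columnwidth}{|>{\raggedright\arraybackslash}X||c|c|}
\hline
Class & Quantity & Order\\
\hline\hline
VC dimension $V$ & $\E D_n(k)^2$ & $\min\{1,k\sqrt{V/n}\}$\\
\hline
Entropy, $p<2$ & $\E D_n(k)$ & $\tau^{1/2}$\\
\hline
Entropy, $p>2$ & $\E D_n(k)$ & $\tau^{2/(p+2)}$\\
\hline
\end{tabularx}
\end{table}

The threshold $\sqrt n$ does not depend on the learning rate. Even if the uniform deviations are of order $1/\log n$, a vanishing multiple of $\sqrt n$ observations cannot move the output. Only the entropy of the class at the resolution of interest multiplies $k/\sqrt n$ in~\eqref{eq:net}.

Uniform convergence is not needed at bounded tolerance. By~\eqref{eq:local}, if $\Gamma_n(k)\to0$ for every fixed $k$, then ERM is stable at every fixed tolerance.

Subclasses cannot be dropped from Theorem~\ref{thm:char}. Adding the zero function to any class with values in $[1/2,1]$ makes ERM trivially stable, whatever the complexity of that class.

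The upper bounds and the characterization are proved in Appendices~\ref{app:gap} and~\ref{app:threshold}.

\section{Sharpness through Analytical Examples}
\label{sec:examples}
Three classes with explicit minimizers give the lower bounds in Table~\ref{tab:rates}.

\subsection{Independent classifiers}
\label{sec:coins}
Let $X$ consist of $2^V$ independent fair bits, and let $f_a(x)=x_a$. This is a binomial version of the random energy model~\cite{derrida1981}. The class has VC dimension at most $V$, and distinct members have squared distance $1/2$. The two smallest total losses are within $k$ of each other with probability at least $c\min\{1,k\sqrt{V/n}\}$. This gives the lower bounds in Corollary~\ref{cor:vc}. It also shows that the product $k\Rad_n(\F)$ in~\eqref{eq:global} cannot be improved.

\subsection{Linear losses on a circle}
\label{sec:circle}
Let $X$ be uniform on the unit circle, and set
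\[
f_\theta(x)=\tfrac12\bigl(1+\langle\theta,x\rangle\bigr),
\]
with $\theta$ in a countable dense subset of that circle. For every $n$ and $\tau\leq1$, we have $D_n(\tau\sqrt n)\geq\sqrt\tau/2$ with probability at least $3/4$. Thus Corollary~\ref{cor:entropy} is sharp for $p<2$. The same example shows that none of the $o(\cdot)$ conditions in Corollary~\ref{cor:gc} can be relaxed to $\mathcal O(\cdot)$.

\subsection{A non-Donsker class}
\label{sec:multiscale}
Fix $p>2$ and put $V_j=\lceil2^{jp}\rceil$. Let $X$ consist of independent fair bits $x_{j,a}$, for $j\geq1$ and $1\leq a\leq2^{V_j}$. Consider
\[
f_{\mathbf a}(x)=\sum_{j\geq1}2^{-j}x_{j,a_j},
\]
where $a_j=1$ for all but finitely many $j$. This class is uniformly Glivenko--Cantelli and is not Donsker. A near-tie at level $j$ moves the model by order $2^{-j}$ and costs order $2^{-j(1+p/2)}\sqrt n$ in total loss. This yields the exponent $2/(p+2)$.

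Appendix~\ref{app:examples} verifies these claims.

\section{Conclusion}
\label{sec:conclusion}

The uniform law of large numbers alone makes ERM stable. Over every bounded Glivenko--Cantelli class, the output withstands $o(\sqrt n)$ arbitrary changes and $o(n)$ random replacements. In the distribution-free setting, stability over all subclasses is equivalent to that law. For classification, the worst-case hypothesis stability of ERM has order $\sqrt{V/n}$.

The analysis is confined to bounded losses and i.i.d.\ observations. Corollary~\ref{cor:entropy} takes $n\to\infty$ at fixed $\tau$. We do not determine the exact exponent of $n$ at bounded tolerance when $p>2$, or the logarithmic factor at $p=2$.

\clearpage
\onecolumn
\appendices
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Diameter Bounds from the Generalization Gap}
\label{app:gap}

We use the following textbook facts; see~\cite{boucheron2013,ledoux1991}.

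\begin{lemma}[Standard bounds]
\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Symmetrization.} For i.i.d.\ bounded processes $W_i$ with a countable index set,
\[
\E\sup_f\Bigl|\sum_i\bigl(W_i(f)-\E W_i(f)\bigr)\Bigr|\leq2\,\E\sup_f\Bigl|\sum_i\xi_iW_i(f)\Bigr|.
\]
\item[(b)] \emph{Contraction.} Multiplying the summands of a Rademacher average by numbers in $[0,1]$ that depend neither on $f$ nor on the signs does not increase it. Composing the functions with a $1$-Lipschitz map that fixes zero at most doubles it.
\item[(c)] \emph{Rademacher averages.} The sequence $\Rad_n(\F)$ is nonincreasing. A class of $N$ functions with values in $[0,1]$ has $\Rad_n\leq\sqrt{2\log(2N)/n}$. A binary class of VC dimension at most $V$, where $V\geq1$, has $\Rad_n\leq C\sqrt{V/n}$.
\item[(d)] \emph{Bounded differences.} If $Y$ is a function of $j$ independent variables, each of which can change it by at most $b$, then, for $\lambda,u>0$,
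\[
\operatorname{Var}Y\leq jb^2/4,\qquad
\E e^{\lambda(Y-\E Y)}\leq e^{\lambda^2jb^2/8},\qquad
\Prob(Y>\E Y+u)\leq e^{-2u^2/(jb^2)}.
\]
\item[(e)] \emph{Bernstein's inequality.} A binomial variable $T$ with mean $t$ satisfies $\Prob(|T-t|>\sqrt{2tu}+u)\leq2e^{-u}$.
\end{enumerate}
\end{lemma}

We split the diameter into a centered part and a mean part:
\[
D^\circ=\sup_{f,g\in\M_n(k)}\sigma(f-g),\qquad
B=\sup_{f,g\in\M_n(k)}|Pf-Pg|.
\]

\begin{lemma}[Mean part]
\label{lem:mean}
Under Assumption~\ref{ass:1}, we have $D_n(k)^2\leq(D^\circ)^2+B$, $D_n(k)\leq D^\circ+B$, and
\[
\E B\leq\Gamma_n(k)+k/n\leq2\Rad_n(\F)+k/n.
\]
\end{lemma}
\begin{proof}
The first two claims follow from $\|f-g\|^2=\sigma^2(f-g)+(Pf-Pg)^2$ and $B\leq1$. Next,
\[
B\leq\sup_{f\in\M_n(k)}Pf-\inf_{f\in\F}Pf
\leq\sup_{f\in\M_n(k)}(Pf-P_nf)+\frac kn+\inf_{f\in\F}P_nf-\inf_{f\in\F}Pf.
\]
Take expectations and use $\E\inf_fP_nf\leq\inf_fPf$.
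\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We build a concave potential whose minimizer is a pair of distant near-minimizers. We then estimate in two ways how much the randomness of one new observation lowers it.

\textit{Step 1: The potential.}
Define $h:\mathbb R\to\mathbb R$ by
\[
h(0)=h'(0)=0,\qquad h''(z)=\frac1{4k}e^{-|z|/(4k)}.
\]
Then $|h'|\leq1$ and $0\leq h(z)\leq|z|$. The function
\[
\varphi(a,b)=\frac{a+b}2-\frac14h(a-b)
\]
is concave. Its two partial derivatives are nonnegative and sum to one, and
\begin{equation}
\min(a,b)+\tfrac14|a-b|\leq\varphi(a,b)\leq\max(a,b).
\label{eq:phi}
\end{equation}
Put $v(f,g)=\max\{\sigma^2(f-g),\epsilon\}$, which lies in $[\epsilon,1]$. For a bounded map $y:\F\to\mathbb R$, let
\[
\Psi(y)=\inf_{f,g\in\F}\bigl\{\varphi(y_f,y_g)-k\log v(f,g)\bigr\}.
\]
Pairs with $f=g$ are allowed, so
\begin{equation}
\inf y\leq\Psi(y)\leq\inf y+k\log(1/\epsilon).
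\label{eq:psi}
\end{equation}
Fix $0<\eta\leq\frac k4\log(1/\epsilon)$ and an enumeration of $\F\times\F$. The \emph{selected pair} for $y$ is the first pair whose value is at most $\Psi(y)+\eta$. With a new observation $X_{n+1}$, define
\[
y^0_f=L_n(f)+Pf,\qquad y^1_f=L_n(f)+f(X_{n+1})=L_{n+1}(f).
\]

\textit{Step 2: A large diameter forces a large decrease.}
Let $(f,g)$ be the selected pair for $y^0$, and put $z=y^0_f-y^0_g$. These depend only on $S$. Any $f_1,f_2\in\M_n(k)$ satisfy $y^0_{f_i}\leq\inf L_n+k+1\leq\inf y^0+2k$. By~\eqref{eq:phi},
\[
\inf y^0+\frac{|z|}4-k\log v(f,g)\leq\Psi(y^0)+\eta\leq\inf y^0+2k-k\log v(f_1,f_2)+\eta.
\]
Divide by $k\geq1$, exponentiate, and take the supremum over $f_1,f_2$. Since $v(f,g)\leq\sigma^2(f-g)+\epsilon$, this gives
\begin{equation}
\sigma^2(f-g)\,e^{-|z|/(4k)}\geq e^{-2-\eta}(D^\circ)^2-\epsilon.
\label{eq:pair}
\end{equation}
Let $\zeta=(f-g)(X_{n+1})-P(f-g)$. Given $S$, it has mean zero and variance $\sigma^2(f-g)$, and $|\zeta|\leq2$. Taylor's theorem yields
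\[
\E\bigl[h(z+\zeta)-h(z)\mid S\bigr]
\geq\frac{\sigma^2(f-g)}2\cdot\frac{e^{-(|z|+2)/(4k)}}{4k}
\geq\frac{e^{-1/2}}{8k}\,\sigma^2(f-g)\,e^{-|z|/(4k)}.
\]
Use the same pair in the infimum defining $\Psi(y^1)$. Since $\E[y^1\mid S]=y^0$,
\[
\E[\Psi(y^1)\mid S]\leq\Psi(y^0)+\eta-\tfrac14\E\bigl[h(z+\zeta)-h(z)\mid S\bigr].
\]
Together with~\eqref{eq:pair}, this proves
\begin{equation}
\E\Psi(y^0)-\E\Psi(y^1)\geq\frac{e^{-1/2}}{32k}\Bigl(e^{-2-\eta}\,\E(D^\circ)^2-\epsilon\Bigr)-\eta.
\label{eq:drop_lower}
\end{equation}

\textit{Step 3: The decrease is at most the generalization gap.}
Now let $(f,g)$ be the selected pair for $y^1$. By~\eqref{eq:phi}, \eqref{eq:psi}, and $v\leq1$,
\[
\min(y^1_f,y^1_g)-\inf y^1+\tfrac14|y^1_f-y^1_g|\leq k\log(1/\epsilon)+\eta.
\]
Hence $\max(y^1_f,y^1_g)-\inf y^1\leq4k\log(1/\epsilon)+4\eta$, and both functions belong to $\M_{n+1}(5k\log(1/\epsilon))$.

Write $\nabla\varphi(y^1_f,y^1_g)=(\lambda,1-\lambda)$ and $\bar f=\lambda f+(1-\lambda)g$. Concavity of $\varphi$ gives
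\[
\Psi(y^0)\leq\varphi(y^0_f,y^0_g)-k\log v(f,g)\leq\Psi(y^1)+\eta+P\bar f-\bar f(X_{n+1}).
\]
The function $\bar f$ depends on the data only through $L_{n+1}$, so it is invariant under permutations of the $n+1$ observations. Therefore $\E\bar f(X_{n+1})=\E P_{n+1}\bar f$, and
\begin{equation}
\E\Psi(y^0)-\E\Psi(y^1)\leq\Gamma_{n+1}\bigl(5k\log(1/\epsilon)\bigr)+\eta.
\label{eq:drop_upper}
\end{equation}

\textit{Step 4: Conclusion.}
Combine~\eqref{eq:drop_lower} and~\eqref{eq:drop_upper}, and let $\eta\to0$:
\[
\E(D^\circ)^2\leq32e^{5/2}\,k\,\Gamma_{n+1}\bigl(5k\log(1/\epsilon)\bigr)+e^2\epsilon.
\]
Since $32e^{5/2}<400$ and $e^2<8$, Lemma~\ref{lem:mean} gives~\eqref{eq:local}. Both gaps there are at most $2\Rad_n(\F)$. Letting $\epsilon\to0$ gives~\eqref{eq:global}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Corollary~\ref{cor:vc}]
The first bound follows from~\eqref{eq:global}, Lemma~\ref{lem:standard}(c), and $D_n(k)\leq1$. For the second,
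\[
L_n(\hat f_{n+1})\leq L_{n+1}(\hat f_{n+1})\leq L_{n+1}(\hat f_n)\leq L_n(\hat f_n)+1.
\]
Both functions therefore lie in $\M_n(1)$. They are binary, so $P|\hat f_n-\hat f_{n+1}|\leq D_n(1)^2$.
\end{proof}

\section{The Square-Root Threshold}
\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
To each net point we attach an event on which all $k$-minimizers are close to that point. These events are disjoint. We show that their probabilities nearly sum to one when each is computed under its own slightly tilted distribution, and then remove the tilts.

We may assume $t\leq n$, since otherwise $t^2/n>1$. Write $\Net=\{g_1,\ldots,g_N\}$ and set
\[
c_a(f)=\frac t2\,\sigma^2(f-g_a),\qquad
\Delta=4t\Bigl(\Rad_t(\F)+\sqrt{H/t}\Bigr),\qquad
s=\frac{t\delta^2}{2H}.
\]
We have $H\geq1$. Condition~\eqref{eq:condition} gives $H\leq t$ and
\begin{equation}
3\Delta\leq\beta s\leq t\delta^2.
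\label{eq:Delta}
\end{equation}
Let $\tilde f$ be the first function, in a fixed enumeration of $\F$, that minimizes
\begin{equation}
f\longmapsto L_n(f)-\frac t2\,\sigma^2(f)
\label{eq:aux}
\end{equation}
to within $\Delta$.

\textit{Step 1: Cells with a margin.}
For offsets $u_1,\ldots,u_N\geq0$, define
\[
\mathcal C_a=\bigl\{f\in\F:\ c_a(f)\leq t\delta^2\ \text{ and }\ c_a(f)-u_a+3\Delta<c_b(f)-u_b\ \text{ for all }b\neq a\bigr\}.
\]
Take the offsets to be independent exponential variables with mean $s$, and fix $f$. Almost surely, a unique index minimizes $c_a(f)-u_a$; call it the winner. For every real $x$,
\[
\Prob(u_a>x+3\Delta)\geq e^{-3\Delta/s}\,\Prob(u_a>x).
\]
Apply this conditionally on the other offsets and sum over $a$. The winner then leads by more than $3\Delta$ with probability at least $e^{-3\Delta/s}\geq1-\beta$.

Also, $\Prob(\max_au_a>t\delta^2/2)\leq Ne^{-H}=\beta$. Outside this event, the winner satisfies $c_a(f)\leq\min_bc_b(f)+u_a\leq t\delta^2$, because $\Net$ is a $\delta$-net. Thus each fixed $f$ lies in some cell with probability at least $1-2\beta$. By Fubini's theorem, we can fix deterministic offsets for which
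\begin{equation}
\sum_{a=1}^N\Prob(\tilde f\in\mathcal C_a)\geq1-2\beta.
\label{eq:cells}
\end{equation}

\textit{Step 2: Disjoint events that force a small diameter.}
Let $A_a\subseteq\mathcal X^n$ be the set of samples for which some $f\in\mathcal C_a$ satisfies
\begin{equation}
L_n(f)-c_a(f)\leq L_n(f')-c_a(f')+3\Delta\qquad\text{for all }f'\in\F.
\label{eq:witness}
\end{equation}
Suppose a sample lies in $A_a\cap A_b$ with $a\neq b$, with witnesses $f\in\mathcal C_a$ and $f'\in\mathcal C_b$. Adding the two instances of~\eqref{eq:witness} gives
\[
\bigl[c_b(f)-c_a(f)\bigr]+\bigl[c_a(f')-c_b(f')\bigr]\leq6\Delta.
\]
By the definition of the cells, the first bracket exceeds $3\Delta+u_b-u_a$ and the second exceeds $3\Delta+u_a-u_b$. This is a contradiction, so the sets $A_a$ are disjoint.

On $A_a$, with witness $f$, every $f'\in\M_n(k)$ satisfies
\[
c_a(f')\leq c_a(f)+L_n(f')-L_n(f)+3\Delta\leq t\delta^2+k+3\Delta\leq3t\delta^2,
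\]
by~\eqref{eq:Delta} and $k\leq t\delta^2$. Hence $\sigma(f'-g_a)\leq\sqrt6\,\delta$. Writing $A=\bigcup_aA_a$, we obtain
\begin{equation}
D^\circ\leq2\sqrt6\,\delta<5\delta\qquad\text{on }A.
\label{eq:good}
\end{equation}

\textit{Step 3: Tilting the sample.}
Fix $a$. Mark each position $i\leq n$ independently with probability $t/n$. At each marked position, draw $X_i'\sim P$ and replace $X_i$ by $X_i'$ with probability $1-g_a(X_i')$. The resulting sample is i.i.d.\ with law $Q_a$, where
\begin{equation}
\frac{dQ_a}{dP}=1-\frac tn+\frac tn\bigl(1-g_a+Pg_a\bigr)=1-\frac tn\,(g_a-Pg_a).
\label{eq:tilt}
\end{equation}
Let $L_n^a$ be its total loss. The process $L_n^a-L_n$ has the law of $\sum_{j\leq T}W_j$. Here $T$ is binomial with mean $t$, and the $W_j$ are i.i.d.\ copies, independent of $T$, of
\[
W(f)=\mathbf 1\{U>g_a(X')\}\bigl(f(X')-f(X)\bigr),
\]
with $X,X'\sim P$ and $U$ uniform on $[0,1]$, all independent. We have $|W|\leq1$ and $\E W(f)=-\Cov(f,g_a)$, the covariance being taken under $P$.

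By Lemma~\ref{lem:standard}(a) and (b),
\[
\E\sup_f\Bigl|\sum_{j\leq t}W_j(f)+t\Cov(f,g_a)\Bigr|\leq4t\,\Rad_t(\F).
\]
By part (d), this supremum exceeds its mean by more than $\sqrt{2tH}$ with probability at most $e^{-H}$. Replacing the upper limit $t$ by $T$ changes the sum by at most $|T-t|$. By part (e), this exceeds $\sqrt{2tH}+H$ with probability at most $2e^{-H}$. Since $2\sqrt{2tH}+H\leq4\sqrt{tH}$, we have
\begin{equation}
\sup_f\bigl|L_n^a(f)-L_n(f)+t\Cov(f,g_a)\bigr|\leq\Delta
\label{eq:shift}
\end{equation}
with probability at least $1-3\beta/N$.

Now expand
\[
c_a(f)=\frac t2\sigma^2(f)-t\Cov(f,g_a)+\frac t2\sigma^2(g_a).
\]
On the event~\eqref{eq:shift}, the function $L_n^a-c_a$ differs from the objective~\eqref{eq:aux} by a constant plus a term bounded by $\Delta$. Hence $\tilde f$ minimizes $L_n^a-c_a$ to within $3\Delta$. If also $\tilde f\in\mathcal C_a$, the tilted sample lies in $A_a$. Therefore $Q_a^n(A_a)\geq\Prob(\tilde f\in\mathcal C_a)-3\beta/N$, and~\eqref{eq:cells} gives
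\begin{equation}
\sum_{a=1}^NQ_a^n(A_a)\geq1-5\beta.
\label{eq:sum}
\end{equation}

\textit{Step 4: Removing the tilts.}
Put $Z=\max_a|P_ng_a-Pg_a|$. By~\eqref{eq:tilt} and $1-x\leq e^{-x}$, every density $dQ_a^n/dP^n$ is at most $e^{tZ}$. Since the sets $A_a$ are disjoint, \eqref{eq:sum} implies
\[
1-5\beta\leq\E\bigl[e^{tZ}\mathbf 1_A\bigr]\leq\Prob(A)+\E e^{tZ}-1.
\]
Lemma~\ref{lem:standard}(a) and (d) give $\E e^{tZ}\leq e^x$ with $x=2t\Rad_n(\Net)+t^2/(8n)$. Using $\min\{1,e^x-1\}\leq2x$,
\[
\Prob(A^c)\leq5\beta+4t\,\Rad_n(\Net)+t^2/n.
\]
By~\eqref{eq:good} and Lemma~\ref{lem:mean}, $\Prob(D_n(k)>6\delta)\leq\Prob(A^c)+\E B/\delta$. This proves~\eqref{eq:net}.
\end{proof}

To apply the theorem we need finite nets. The following observation is standard.

\begin{lemma}[Finite nets]
\label{lem:nets}
Under Assumption~\ref{ass:1}, if $\Rad_j(\F)\leq\delta^2/16$, then $\F$ has a $\delta$-net of size at most $\lceil2/\delta^2\rceil^j$.
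\end{lemma}
\begin{proof}
Lemma~\ref{lem:standard}(a) and (b) give
\[
\E\sup_{f,g}\bigl|P_j|f-g|-P|f-g|\bigr|\leq8\Rad_j(\F)\leq\delta^2/2.
\]
Fix points $x_1,\ldots,x_j$ at which this supremum is at most $\delta^2/2$. Partition $[0,1]^j$ into $\lceil2/\delta^2\rceil^j$ cubes of side at most $\delta^2/2$. Two functions whose value vectors lie in one cube satisfy $\|f-g\|^2\leq P|f-g|\leq\delta^2$. Choose one function from each occupied cube.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gc}]
Fix $\delta$ and $\beta$, and take a finite $\delta$-net $\Net$ from Lemma~\ref{lem:nets}. Let
\[
t_n=\bigl\lceil\max(k_n,n^{1/4})/\delta^2\bigr\rceil.
\]
Then $t_n\to\infty$, so~\eqref{eq:condition} holds for large $n$. Also $t_n=o(\sqrt n)$, so $t_n\Rad_n(\Net)\to0$ by Lemma~\ref{lem:standard}(c). Theorem~\ref{thm:net} gives $\limsup_n\Prob(D_n(k_n)>6\delta)\leq5\beta$. Since $\delta$ and $\beta$ are arbitrary and $D_n(k_n)\leq1$, ERM is stable at tolerance $k_n$.

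\textit{Case 1: Arbitrary changes.} This follows from~\eqref{eq:perturb}.

\textit{Case 2: Random replacements.} Suppose $j_n$ observations are redrawn, with $1\leq j_n=o(n)$. Partition $\F$ into $N=|\Net|$ nonempty parts of diameter at most $2\delta$. Let $m_a$ and $m_a'$ be the infima of the total loss over part $a$ for $S$ and $S'$. Given the shared observations, these two variables are i.i.d., with variance at most $j_n/4$ by Lemma~\ref{lem:standard}(d). Hence
\[
\E\max_a(m_a-m_a')^2\leq Nj_n/2.
\]
Put $l_n=(nj_n)^{1/4}$, so that $l_n=o(\sqrt n)$ and $j_n=o(l_n^2)$. With probability tending to one, $\max_a|m_a-m_a'|\leq l_n$. On this event, the part containing $\hat f'$ satisfies $m_a\leq\min_bm_b+k_n+2l_n$, so it meets $\M_n(k_n+2l_n+1)$. Thus
\[
\|\hat f-\hat f'\|\leq2\delta+D_n(k_n+2l_n+1).
\]
The last term tends to zero in probability, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary~\ref{cor:entropy}]
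Fix $\delta\in(0,1]$. Let $\Net$ be a maximal subset of $\F$ with pairwise distances greater than $\delta$. It is a finite $\delta$-net, and the logarithm of its covering number at radius $u\leq1$ is at most $A2^p\max(u,\delta)^{-p}$.

Let $(G_g)_{g\in\Net}$ be centered Gaussian with $\E G_gG_{g'}=P(gg')$. The finite-dimensional central limit theorem and boundedness of second moments give
\[
\sqrt n\,\Rad_n(\Net)\longrightarrow w:=\E\max_{g\in\Net}|G_g|.
\]
Dudley's entropy bound~\cite{ledoux1991} gives
\[
w\leq1+C_{A,p}\int_0^1\max(u,\delta)^{-p/2}\,du\leq C_{A,p}\max\{1,\delta^{1-p/2}\}.
\]
Apply Theorem~\ref{thm:net} with $t=\lceil\tau\sqrt n/\delta^2\rceil$. Let $n\to\infty$ and then $\beta\to0$:
\[
\limsup_n\Prob\bigl(D_n(\tau\sqrt n)>6\delta\bigr)
\leq\min\Bigl\{1,\ \frac{4\tau w}{\delta^2}+\frac{\tau^2}{\delta^4}\Bigr\}
\leq\min\bigl\{1,\ C_{A,p}\,\tau\,\delta^{-1/\alpha}\bigr\}.
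\]
Integrate over $\delta\in(0,1]$ using the reverse Fatou lemma. Since $1/\alpha\geq2$, the integral is at most $C_{A,p}\tau^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
$(1\Rightarrow2)$ Every subclass, under every distribution, has Rademacher averages at most $\sup_P\Rad_j(\F)$. Lemma~\ref{lem:nets} therefore bounds the size of its $\delta$-net uniformly. The first paragraph of the proof of Corollary~\ref{cor:gc} uses only these two bounds, so its conclusion is uniform.

$(2\Rightarrow3)$ Take $k_n=1$.

$(3\Rightarrow1)$ Suppose $\F$ is not uniformly Glivenko--Cantelli. By Alon et al.~\cite{alon1997}, its fat-shattering dimension is infinite at some scale $\gamma>0$. This means that, for every $d$, there are points $x_1,\ldots,x_d$, levels $s_1,\ldots,s_d$, and functions $f_\omega\in\F$ indexed by $\omega\in\{-1,1\}^d$ such that
\[
\omega_i\bigl(f_\omega(x_i)-s_i\bigr)\geq\gamma,\qquad i=1,\ldots,d.
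\]
Fix $n$, choose $d\geq8$ with $2^{d/8}>(n+1)d^n$, and let $P$ be uniform on these points. The Varshamov--Gilbert bound~\cite[Lemma~2.9]{tsybakov2009} supplies at least $2^{d/8}$ sign patterns with pairwise Hamming distances at least $d/8$. The corresponding functions have pairwise distances at least $2\gamma/\sqrt8\geq\gamma/2$.

Start with this finite subclass. Whenever some sample in $\{x_1,\ldots,x_d\}^n$ has exactly one $1$-minimizer in the current subclass, delete that function. All remaining functions have total loss on that sample more than one above the deleted value. Total losses lie in $[0,n]$, so each sample causes at most $n+1$ deletions.

At most $(n+1)d^n$ functions are deleted, and the procedure ends with a nonempty subclass. In it, every sample has at least two $1$-minimizers, so $D_n(1)\geq\gamma/2$ almost surely. Since $n$ was arbitrary, statement 3 fails.
\end{proof}

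\section{Calculations for the Analytical Examples}
\label{app:examples}

\subsection{Independent classifiers}

\begin{lemma}[Gap between the two smallest binomials]
\label{lem:binomial}
Let $1\leq V\leq n$ and $k\geq1$ be integers. Let $Y_{(1)}\leq Y_{(2)}$ be the two smallest of $N=2^V$ independent $\operatorname{Binomial}(n,1/2)$ variables. Then
\[
\Prob\bigl(Y_{(2)}-Y_{(1)}\leq k\bigr)\geq\frac1{32}\Bigl(1-e^{-\frac k2\sqrt{V/n}}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $F$ be the binomial distribution function, and put $r(i)=1-F(i-1)/F(i)$ for $0\leq i\leq n$. Partial sums of a log-concave sequence are log-concave, so $r$ is nonincreasing. We first show that
\begin{equation}
F(i)\leq2^{-V-1}\quad\Longrightarrow\quad r(i)\geq\tfrac12\sqrt{V/n}.
\label{eq:hazard}
\end{equation}
This is clear if $r(i)>1/2$, so assume $r(i)\leq1/2$. Put $\mu=\lceil n/2\rceil$. Then $F(\mu)\geq1/2$, so $i<\mu$. The ratio of the binomial masses at $l-1$ and $l$ is $l/(n-l+1)$, which increases with $l$. Hence $F(i-1)\leq F(i)\,i/(n-i+1)$, and
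\[
r(i)\geq\frac{n+1-2i}{n+1}\geq\frac{\mu-i}{n}.
\]
Using $(1-r)^{-1}\leq4^r$ for $r\in[0,1/2]$,
\[
2^V\leq\frac{F(\mu)}{F(i)}\leq\bigl(1-r(i)\bigr)^{-(\mu-i)}\leq4^{n\,r(i)^2}.
\]
This proves~\eqref{eq:hazard}.

Represent the variables as $F^{-1}(U_a)$ with independent uniform $U_a$. Then
\[
\Prob\Bigl(U_{(2)}\leq\frac1{2N}\Bigr)\geq\binom N2\frac1{4N^2}\Bigl(1-\frac1{2N}\Bigr)^{N-2}\geq\frac1{32}.
\]
Condition on $U_{(2)}=u\leq1/(2N)$ and put $j=F^{-1}(u)$. Then $F(j-1)<u$, and $U_{(1)}$ is uniform on $[0,u]$. If $j\leq k$, the gap is at most $k$. Otherwise it exceeds $k$ with conditional probability
\[
\frac{F(j-1-k)}u\leq\frac{F(j-1-k)}{F(j-1)}\leq\bigl(1-r(j-1)\bigr)^k\leq e^{-\frac k2\sqrt{V/n}},
\]
where the last step uses~\eqref{eq:hazard}.
\end{proof}

For the class in Section~\ref{sec:coins}, the total losses are independent binomials. We have $D_n(k)^2=1/2$ whenever the two smallest differ by at most $k$. Lemma~\ref{lem:binomial}, applied with $\lfloor k\rfloor$, gives the first lower bound in Corollary~\ref{cor:vc}.

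For the second, apply the lemma to $n-1$ observations with $k=1$. The gap is at most one with probability at least $c\sqrt{V/n}$. Given this, the $n$th observation leaves a tie for the minimum with probability at least $1/4$. Indeed, it suffices that two tied leaders both receive loss zero, or that a sole leader receives loss one and a runner-up receives zero.

Given a tie after $n$ observations, with probability at least $1/4$ the next one gives loss one to $\hat f_n$ and loss zero to another minimizer. Then $\hat f_{n+1}\neq\hat f_n$ under every rule, and $P|\hat f_n-\hat f_{n+1}|=1/2$. This completes the proof of Corollary~\ref{cor:vc}.

\subsection{Linear losses on a circle}

Write $|\cdot|$ for the Euclidean norm, $\Sigma=\sum_{i=1}^nX_i$, and $\hat\theta=-\Sigma/|\Sigma|$. For the class in Section~\ref{sec:circle},
\[
L_n(f_\theta)-\inf L_n=\frac{|\Sigma|}4\,|\theta-\hat\theta|^2,\qquad
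\|f_\theta-f_{\theta'}\|=\frac{|\theta-\theta'|}{\sqrt8}.
\]
Since $\E|\Sigma|^2=n$, we have $|\Sigma|\leq2\sqrt n$ with probability at least $3/4$. On this event, every parameter within $\sqrt{2\tau}$ of $\hat\theta$ gives a $\tau\sqrt n$-minimizer. Hence $D_n(\tau\sqrt n)\geq\sqrt\tau/2$ for $\tau\leq1$. The class has $\delta$-nets of size $\mathcal O(1/\delta)$ in the supremum norm, so it satisfies the hypotheses of Corollary~\ref{cor:entropy} for every $p>0$. This proves the lower bound for $p<2$.

The vector $\Sigma/\sqrt n$ has a nondegenerate Gaussian limit. Replacing the first $\lfloor\tau\sqrt n\rfloor$ observations by a fixed unit vector $e$ shifts it by $\tau e+o_P(1)$. Redrawing a fixed positive fraction of the sample gives a second Gaussian limit whose correlation with the first is less than one. In both cases the change in $\hat\theta$ does not tend to zero in probability.

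\subsection{A non-Donsker class}

For the class in Section~\ref{sec:multiscale}, the indices $a_1,\ldots,a_J$ determine $f_{\mathbf a}$ to within $2^{-J}$ in the supremum norm. There are at most $\exp(C_p2^{Jp})$ choices of these indices. The class is therefore uniformly Glivenko--Cantelli and satisfies the entropy condition with exponent $p$.

Varying only $a_j$ produces $2^{V_j}$ functions with equal means and pairwise distances $2^{-j}/\sqrt2$. Since $2^{-j}\sqrt{V_j}\to\infty$, Sudakov's minoration~\cite{ledoux1991} shows that the Gaussian process with the covariance of the class is unbounded. Thus the class is not Donsker.

Fix $\tau\in(0,1]$, and let $j\geq1$ be the smallest integer with $2\cdot2^{-j(1+p/2)}<\tau$. Then $2^{-j}\geq c_p\tau^{2/(p+2)}$. For $n\geq V_j$, apply Lemma~\ref{lem:binomial} at level $j$ with tolerance $\lceil\sqrt{n/V_j}\rceil$. With probability at least $(1-e^{-1/2})/32$, switching from the best to the second-best index at that level increases the total loss by at most
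\[
2^{-j}\cdot2\sqrt{n/V_j}\leq2\cdot2^{-j(1+p/2)}\sqrt n<\tau\sqrt n.
\]
The total loss is a sum over levels. Choosing the best index at each of the first $J$ levels therefore comes within $n2^{-J}$ of the infimum. For large $J$, this function and its modification at level $j$ both lie in $\M_n(\tau\sqrt n)$. Their distance is $2^{-j}/\sqrt2$, so
\[
\liminf_{n\to\infty}\E D_n(\tau\sqrt n)\geq c_p\,\tau^{2/(p+2)}.
\]
This completes the proof of Corollary~\ref{cor:entropy}.

\end{document}
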